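# One Spare Task Is Enough: Identifiability and Stability in Nonlinear Sparse Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse multi-task learning is known to disentangle $m$ latent factors when the task-specific predictors are linear and there are infinitely many tasks. We solve the identifiability problem for finitely many generic nonlinear predictors. The factors may be statistically dependent, the learned encoder need only be continuous, and the learned predictors are unrestricted. We first classify the sparsity patterns that a learner can achieve: none is sparser than a pattern obtained by replacing some factors with task outputs. For every sparsity penalty, this gives a necessary and sufficient condition for disentanglement in terms of the task supports alone. In particular, $m+1$ tasks suffice for almost all support patterns. This number is optimal, whereas linear predictors can require order $m^2$ tasks. Finally, we prove that a Lipschitz model with prediction error $\varepsilon$ recovers each factor from a single coordinate with error $O(\varepsilon)$, still with $m+1$ tasks. The proofs count points on finite grids and never differentiate the learned model.

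## 1 Introduction

A standard argument for disentangled representations is that each task needs only a few factors of variation (Bengio et al., 2013). Lachapelle et al. (2023a) showed that this property can also identify the factors. If a representation lets many tasks be solved by maximally sparse predictors, then it is disentangled. Their theorem requires linear predictors, and its variability assumption calls for infinitely many tasks. They left nonlinear predictors open, and conjectured that less diverse supports would give partial disentanglement.

With finitely many nonlinear tasks, a learner has two apparent ways to be sparse without disentangling. It can store the output of a task in one coordinate. It can also mix the factors so that the unwanted coordinates cancel inside each predictor. Existing nonlinear results exclude such solutions through anchor variables, rich families of tasks, pointwise conditions on Jacobians, or assumptions on the learned model itself (Section 4).

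We show that, for generic predictors, cancellation achieves nothing that storage does not. A question about all continuous changes of representation thereby becomes a finite question about matchings.

### 1.1 Contributions

1. We classify the sparsity patterns with which generic nonlinear tasks can be solved (Theorem 2.5).
2. For every sparsity penalty, we give an exact criterion for disentanglement. We also obtain partial disentanglement of the conjectured kind (Theorem 3.1).
3. We show that $m+1$ tasks suffice and that $m$ do not (Corollary 3.5). For random supports of density $p$, the usual $\ell_0$ penalty instead has a sharp threshold at $m/(1-p)$ tasks (Proposition 3.6).
4. We bound the disentanglement error linearly by the prediction error, which gives a finite-sample guarantee (Theorem 3.7).

### 1.2 Background

A ground-truth encoder $f$ maps an observation $x\in\mathcal X\subseteq\mathbb R^d$ to its factors $z=f(x)\in\mathbb R^m$. A nonlinear predictor can undo any invertible transformation of a single factor, so the following is the strongest guarantee possible.

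**Definition 1.1 (Disentanglement).** An encoder $\hat f:\mathcal X\to\mathbb R^m$ is *disentangled* if there are a permutation $\pi$ and continuous strictly monotone functions $v_i$ with $\hat f_{\pi(i)}(x)=v_i(f_i(x))$ for all $i$ and $x$. Otherwise it is *entangled*.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $z_S=(z_i)_{i\in S}$. A *box* is a product of nonempty open intervals, unless it is called compact. A *pattern* is a tuple $\mathbf S=(S_1,\dots,S_T)$ of subsets of $[m]$.

## 2 Storing Task Outputs Is the Only Way to Gain Sparsity

### 2.1 Tasks, data and generic predictors

The factors range over a box $\mathcal Z$. The label of task $t\in[T]$ has distribution $p(y;\eta)$ with $\eta=g_t(z_{S_t})\in\mathbb R$. The *support* $S_t\neq\emptyset$ and the $C^2$ *predictor* $g_t$ are unknown. We write $g=(g_1,\dots,g_T):\mathcal Z\to\mathbb R^T$. No independence between the factors is assumed.

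The encoder $f$ need not be invertible, since observations may contain nuisance variables.

**Assumption 2.1 (Nuisance variables).** There are a connected topological space $\mathcal U$ and a continuous surjection $\gamma:\mathcal Z\times\mathcal U\to\mathcal X$ with $f(\gamma(z,u))=z$.

**Assumption 2.2 (The tasks see all factors).** One of the following holds.

- (i) The Jacobian $Dg$ has rank $m$ everywhere.
- (ii) The map $g$ is real analytic, $Dg$ has rank $m$ at some point, and every factor lies in a support of size at least two.

Our results hold for almost every perturbation of any given predictors. Throughout, we fix
$$L=2(m+T)+1,\qquad n=(m+1)(L+1)^m .$$

**Definition 2.3 (Generic predictors).** Let $g_t=g_t^0+\sum_a c_{t,a}\phi_{t,a}$, where $g^0_t$ and the finitely many $\phi_{t,a}$ are $C^2$ functions of $z_{S_t}$. We require that linear combinations of $(\phi_{t,a})_a$ can take arbitrary values and gradients at any $n$ distinct points. A statement holds *for generic predictors* if, for every such choice of $g^0$ and $\phi$, it holds for Lebesgue-almost every $c$.

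The monomials of degree less than $2n$ are a valid choice of $\phi$. Independent Gaussian processes with a squared-exponential kernel are also covered, by conditioning on all but finitely many coefficients of their series expansions. For generic analytic predictors, the rank condition in (ii) is automatic whenever the factors can be matched to distinct tasks that use them (Lemma A.2).

A *model* consists of a continuous encoder $\hat f:\mathcal X\to\mathbb R^m$, a pattern $\hat{\mathbf S}$, and arbitrary functions $\hat g_t:\mathbb R^{\hat S_t}\to\mathbb R$. It is a *perfect fit* if
$$\hat g_t\big(\hat f(x)_{\hat S_t}\big)=g_t\big(f(x)_{S_t}\big)\qquad\text{for all }t\in[T],\ x\in\mathcal X. \tag{1}$$
This is what maximizing the population likelihood enforces when $p(y;\eta)$ determines $\eta$, both sides of (1) are continuous, and the inputs of each task have support $\mathcal X$.

### 2.2 Classification of the achievable patterns

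Suppose the learner overwrites a factor $i\in S_t$ with the output of task $t$. Task $t$ now needs one coordinate. Any other task that uses factor $i$ must reconstruct it, and so needs all of $S_t$. The next definition performs several such replacements at once.

**Definition 2.4 (Pivot).** A *pivot* is an injection $\mu:P\to[m]$, defined on a possibly empty set $P$ of tasks, with $\mu(t)\in S_t$ and $|S_t|\ge2$ for all $t\in P$. Draw an arc from $\mu(t)$ to every element of $S_t$. Let $R(S)$ be the set of factors reachable from $S$, including $S$ itself. The *pivoted pattern* $\mathbf S^\mu$ is
$$S^\mu_t=\{\mu(t)\}\quad\text{if }t\in P,\qquad S^\mu_t=R(S_t)\quad\text{if }t\notin P .$$

For example, take $m=4$ and the five supports $12,\,23,\,34,\,14,\,13$. Storing the first task in coordinate $2$ gives the pattern $2,\,123,\,34,\,14,\,13$.

**Theorem 2.5 (Achievable patterns).** For generic predictors, under Assumptions 2.1 and 2.2:

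- (a) Every perfect fit admits a pivot $\mu$ and a permutation $\pi$ with $\pi(S_t^\mu)\subseteq\hat S_t$ for all $t$.
- (b) Conversely, every box in $\mathcal Z$ contains a box $\mathcal Z'$ such that every pivoted pattern is achieved by a perfect fit on $f^{-1}(\mathcal Z')$.

The proof is in Appendix A. Its starting point is that $N$ real numbers cannot be assembled into more than $N$ points on the graphs of generic predictors. On a grid in the learned coordinates, a task that cancels a coordinate produces many such points with few distinct outputs. Some factor must then take as many values as there are grid points. Hall's theorem assigns a different such factor to each cancelling task, and this assignment is the pivot.

## 3 Nonlinear Sparse Multi-Task Learning for Disentanglement

### 3.1 Main identifiability result

A *penalty* is a real function $\Omega$ of patterns that is invariant under relabelling the factors and strictly increases when a support is enlarged. Three examples are
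$$\Omega_0(\hat{\mathbf S})=\sum_t|\hat S_t|,\qquad \Omega_{\exp}(\hat{\mathbf S})=\sum_t(T+1)^{|\hat S_t|},$$
$$\Omega_{\rm task}(\hat{\mathbf S})=\Omega_0(\hat{\mathbf S})+mT\cdot\mathbb 1\{\exists t:|\hat S_t|>|S_t|\}.$$
The inequality $\Omega_{\rm task}(\hat{\mathbf S})\le\Omega_{\rm task}(\mathbf S)$ is the per-task constraint in Theorem 3.1 of Lachapelle et al. (2023a). The penalty $\Omega_0$ corresponds to their Theorem B.6. Neither $\Omega_0$ nor $\Omega_{\exp}$ requires knowledge of the true sparsity. We study the problem
$$\min\ \Omega(\hat{\mathbf S})\quad\text{over all perfect fits.} \tag{2}$$

Let $C_i=\bigcap_{t:\,i\in S_t}S_t$ be the set of factors that accompany factor $i$ in every task. The two assumptions below concern only $\mathbf S$ and $\Omega$, and are stated in Section 3.2.

**Theorem 3.1 (Exact criterion for disentanglement).** For generic predictors, under Assumptions 2.1 and 2.2, the following holds for every penalty $\Omega$.

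- (a) Under Assumption 3.2, consider any perfect fit with $\Omega(\hat{\mathbf S})\le\Omega(\mathbf S)$, such as a solution of (2). There is a permutation $\pi$ such that $\hat S_t=\pi(S_t)$ for all $t$, and each $\hat f_{\pi(i)}(x)$ is a function of $f(x)_{C_i}$ alone.
- (b) If Assumption 3.3 also holds, then $\hat f$ is disentangled.
- (c) If either assumption fails, then every box in $\mathcal Z$ contains a box $\mathcal Z'$ such that (2), restricted to $f^{-1}(\mathcal Z')$, has an entangled solution.

The proof is in Appendix B.1. The exceptional set of predictors does not depend on the learned model. In (c), one can take $\mathcal Z'=\mathcal Z$ if $Dg$ is uniformly close to a generic constant matrix with pattern $\mathbf S$.

### 3.2 Assumptions of Theorem 3.1

The first assumption says that storing task outputs is always penalized.

**Assumption 3.2 (No cheap pivot).** $\Omega(\mathbf S^\mu)>\Omega(\mathbf S)$ for every nonempty pivot $\mu$.

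The second is equivalent to Assumption 3.6 of Lachapelle et al. (2023a).

**Assumption 3.3 (Separation).** $C_i=\{i\}$ for all $i$. That is, for all $i\ne j$, some task uses $i$ and not $j$.

The following condition can be checked by bipartite matching, and it implies Assumption 3.2 for two of our penalties.

**Assumption 3.4 (One spare task).** We have $S_s\not\subseteq S_t$ for all $s\ne t$, and every nonempty $U\subseteq[m]$ meets at least $|U|+1$ supports.

### 3.3 How many tasks are needed?

**Corollary 3.5 ($m+1$ tasks suffice).** Assumption 3.4 implies Assumption 3.2 for $\Omega_{\exp}$ and for $\Omega_{\rm task}$. For every $2\le k\le m-2$, there are $m+1$ supports of size $k$ that satisfy Assumptions 3.3 and 3.4. For these supports and penalties, in the setting of Theorem 3.1, every solution of (2) is disentangled.

**Optimality.** If $T\le m$, the learner can store every task output and use one coordinate per task. This minimizes all three penalties, and it is entangled as soon as one task uses two factors.

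**Nonlinearity helps.** Suppose instead that $g(z)=Wz$ and that fewer than $m-1$ tasks omit factor $j$. Then some $e\neq0$ with $e_j=0$ is orthogonal to the rows of those tasks. The entangled representation $w=z-z_je$ satisfies $Wz=Ww+w_jWe$, so it fits with the true pattern. Linear tasks with supports of size $k$ therefore require
$$T\ge\frac{m(m-1)}{m-k},$$
a count that is classical in factor analysis (cf. Reiersøl, 1950). This exceeds $m+1$ for all $k\ge2$ and equals $m(m-1)/2$ for $k=m-2$. The same obstruction applies to any proof that asks for the Jacobian at a single point to have a unique sparsest basis.

The choice of penalty also matters. In the example of Section 2.2, the pivot leaves $\Omega_0$ unchanged, so $\Omega_0$ fails. Assumptions 3.3 and 3.4 hold there, so $\Omega_{\exp}$ succeeds. The gap persists for typical supports.

**Proposition 3.6 (Random supports).** Let each task use each factor independently with a fixed probability $p\in(0,1)$. The following hold with probability tending to one as $m\to\infty$.

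- (a) If $m+1\le T\le m^{O(1)}$, then Assumptions 3.3 and 3.4 hold.
- (b) If $T/m\to\tau\in(1,\infty)$, then Assumption 3.2 for $\Omega_0$ holds when $\tau>1/(1-p)$ and fails when $\tau<1/(1-p)$.

Both results are proved in Appendix B.2.

### 3.4 Approximate fits and finite samples

A trained model never fits perfectly. Define its *prediction error* as
$$\varepsilon=\max_t\sup_{x\in\mathcal X}\big|\hat g_t(\hat f(x)_{\hat S_t})-g_t(f(x)_{S_t})\big|.$$
We call the model *$\Lambda$-Lipschitz* if $\hat f$ and all $\hat g_t$ are. This covers ReLU networks with bounded weight norms, of any width.

**Theorem 3.7 (Linear stability).** For generic predictors, suppose that Assumption 2.1 holds with $\mathcal U$ compact, and that Assumptions 2.2(i) and 3.2–3.4 hold. For every compact box $K\subset\mathcal Z$ and every $\Lambda$, there is a constant $\kappa$ with the following property.

Every $\Lambda$-Lipschitz model with $\Omega(\hat{\mathbf S})\le\Omega(\mathbf S)$ and prediction error $\varepsilon$ admits a permutation $\pi$ and functions $\psi_i:\mathbb R\to\mathbb R$ such that
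$$\big|f_i(x)-\psi_i(\hat f_{\pi(i)}(x))\big|\le\kappa\,\varepsilon\qquad\text{for all }i\text{ and all }x\in f^{-1}(K).$$
If $\varepsilon<1/\kappa$, then also $\hat S_t=\pi(S_t)$ for all $t$.

The proof is in Appendix B.3. The order $\varepsilon$ is optimal, as one sees by replacing $f_1$ with $f_1+\varepsilon\sin f_2$ in a Lipschitz ground truth.

**Finite samples.** Suppose that the ground truth is $\Lambda$-Lipschitz, and that $N$ samples per task give estimates of the $T$ regression functions with uniform error at most $\varepsilon_N$. Among the $\Lambda$-Lipschitz models within $\varepsilon_N$ of these estimates, choose one that minimizes $\Omega$. The ground truth is a candidate, so Theorem 3.7 applies with $\varepsilon\le2\varepsilon_N$. The factors are thus recovered at the rate of the regression itself, such as the rates of Stone (1982). The supports are recovered exactly once $\varepsilon_N<1/(2\kappa)$.

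## 4 Related Work

**Task sparsity.** Lachapelle et al. (2023a) and Fumero et al. (2023) treat linear predictors. Park et al. (2026) treat nonlinear predictors of binary factors under a sufficiently rich task distribution, and note that their conditions are not a complete characterization. Zheng et al. (2026) use sparsity to identify task-relevant factors as a block. We treat continuous factors and give an exact criterion, the optimal number of tasks and an error bound.

**Sparse decoders.** The map $g$ can be read as a decoder with a sparse Jacobian. Moran et al. (2022) identify such decoders using anchor outputs that depend on one factor. Zheng et al. (2022) and Zheng and Zhang (2023) use conditions on Jacobian supports. The closest results are those of Matthes et al. (2025), who allow dependent factors. Their Type M theorem assumes that no cancellation occurs in the learned decoder. Their Type S theorem assumes a sparsity gap in the Jacobian at every point, so it is subject to the lower bound for linear tasks in Section 3.3. Both require differentiable learned models. Lachapelle et al. (2023b) and Brady et al. (2024) instead restrict interactions between factors and assume linear independence of higher derivatives.

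**Origins of the techniques.** Definition 2.3 follows the prevalence approach of Sauer et al. (1991), and Lemma A.1 is standard transversality. Inequality (3) below has the form of the predimension inequality of Hrushovski (1993). Its links to generic functions and to matchings are known (Koiran, 2003; Evans, 2011). That functions with few values on a grid must be special is the theme of Elekes and Rónyai (2000). Step 3 of Lemma A.5 is a topological version of a permutation lemma of Lachapelle et al. (2022). Appendix B.3 borrows flexes, and differentiation at a generic point, from rigidity theory (Asimow and Roth, 1978; Connelly, 2005).

## 5 Conclusion

For generic nonlinear tasks, whether sparsity disentangles is decided by comparing the true pattern with its pivots. One more task than there are factors is typically enough, and recovery is stable at the optimal order.

The latent dimension is assumed known. The perturbation space in Definition 2.3 is large, and the constant $\kappa$ depends on the ground truth and is not explicit. We also give no efficient algorithm for (2). Explicit constants and a tractable relaxation of $\Omega_{\exp}$ are natural next steps.

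# Appendix

## A Proofs of Section 2

We use Hall's marriage theorem and invariance of domain. The latter says that a continuous injection from a nonempty open subset of $\mathbb R^r$ into $\mathbb R^s$ requires $r\le s$, and is an open map when $r=s$.

### A.1 Technical lemmas

**Lemma A.1 (Transversality).** Let $\Theta\subseteq\mathbb R^r$ be open. Let $F:\Theta\times\mathbb R^N\to\mathbb R^q$ be $C^1$, with $c\mapsto F(\theta,c)$ affine and surjective for each $\theta$. Let $\mathcal M\subset\mathbb R^q$ be an algebraic set of codimension greater than $r$. For almost every $c$, no $\theta$ satisfies $F(\theta,c)\in\mathcal M$.

*Proof.* The set $\mathcal M$ is a finite union of submanifolds of codimension greater than $r$. Since $F$ is a submersion, their preimages are $C^1$ manifolds of dimension less than $N$. The projections of these to $\mathbb R^N$ are null sets. ∎

**Lemma A.2.** Generic predictors have the following properties.

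**(G1)** Let each $Y_t\subset\mathcal Z_{S_t}$ be a possibly empty set of at most $n$ points. Let $A_i=\{y_i: y\in Y_t,\ S_t\ni i\}$. Then
$$\sum_t|Y_t|\ \le\ \sum_t|g_t(Y_t)|+\sum_i|A_i|. \tag{3}$$

**(G2)** At every rational point of $\mathcal Z$, a square submatrix of $Dg$ is invertible whenever its rows $t$ can be matched to its columns $i$ with $i\in S_t$. In particular, $\partial_ig_t\ne0$ at such points for all $i\in S_t$.

**(G3)** If $i\in S_t$ and $|S_t|\ge2$, then fixing $z_i$ at two different values in $g_t$ gives two different functions of the remaining variables.

*Proof.* (G1) List the elements of all the sets $A_i$ and $g_t(Y_t)$ in a vector $\theta$. Its length $r$ is the right side of (3). The *type* of the configuration records the sizes of these sets and, for each point of each $Y_t$, which entries of $\theta$ are its coordinates and its output. There are finitely many types.

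Fix a type that violates (3). Let $\Theta$ be the open set on which the entries for each $A_i$ are distinct elements of $\mathcal Z_i$. Let $F$ list, for every point $y$ of every $Y_t$, the difference between $g_t(y)$ and its assigned output. The points of each $Y_t$ are distinct, so $F$ is surjective in $c$. It has more than $r$ components, so Lemma A.1 applies with $\mathcal M=\{0\}$.

(G2) At a fixed point, the determinant is a polynomial in $c$. It is nonzero, because the gradients can be chosen to make the submatrix a permutation matrix. There are countably many such conditions.

(G3) Fix three values of the remaining variables. This gives three equations in the two distinct values of $z_i$, and Lemma A.1 applies. ∎

Let $B\subseteq\mathbb R^m$ be a box and $I\subseteq[m]$. An *$I$-grid* in $B$ is a choice of $L$ values for each coordinate in $I$ and one value for each other coordinate. Its points are denoted $w^\alpha$, for $\alpha\in[L]^I$. The $I$-grids themselves form a box of parameters.

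**Lemma A.3 (Injective grids).** Let $\varphi:B\to\mathbb R^k$ be continuous. Suppose that, for each $j\in I$, $\varphi$ depends on $w_j$ on every sub-box. Then the $I$-grids for which the values $\varphi(w^\alpha)$ are pairwise distinct form a dense open set.

*Proof.* For $\alpha\ne\beta$, the condition $\varphi(w^\alpha)=\varphi(w^\beta)$ is closed. Suppose it holds on a box of parameters, and take $j$ with $\alpha_j\ne\beta_j$. Varying the parameter $w_j^\alpha$ leaves $w^\beta$ fixed. Hence $\varphi$ does not depend on $w_j$ on the box swept by $w^\alpha$, a contradiction. The bad grids thus form a finite union of closed nowhere dense sets. ∎

Let $\mathcal Z_{\rm reg}$ be the set where $Dg$ has rank $m$. By Assumption 2.2 it is open and dense. The map $g$ is locally injective on it.

**Lemma A.4 (Nuisance variables are discarded).** Every perfect fit satisfies $\hat f=v\circ f$ for a continuous map $v:\mathcal Z\to\mathbb R^m$, which is a local homeomorphism on $\mathcal Z_{\rm reg}$.

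*Proof.* Put $v_u(z)=\hat f(\gamma(z,u))$. By (1), $v_u(z)=v_{u'}(z')$ implies $g(z)=g(z')$. Let $z\in\mathcal Z_{\rm reg}$, and let $V$ be an open neighbourhood of $z$ on which $g$ is injective. Each $v_u$ is injective on $V$, and hence a homeomorphism onto an open set.

For $u'$ near $u$, we therefore have $v_{u'}(z)=v_u(z')$ for some $z'\in V$, and this forces $z'=z$. So $u\mapsto v_u(z)$ is locally constant, and hence constant. By density and continuity, this holds for every $z\in\mathcal Z$. ∎

### A.2 Proof of Theorem 2.5

Fix a perfect fit. A *chart* is a box $B\subseteq\mathbb R^m$ with a continuous map $h:B\to\mathcal Z$ such that $v(h(w))=w$. The map $h$ is injective and open. By Lemma A.4, the images of charts cover $\mathcal Z_{\rm reg}$. On a chart, $g_t\circ h$ depends only on $w_{\hat S_t}$. Part (a) follows from the next lemma.

**Lemma A.5 (Local structure).** For every chart there are a sub-box $B'$, a pivot $\mu$ and a permutation $\pi$ with $\pi(S^\mu_t)\subseteq\hat S_t$ for all $t$. If $\mu$ is empty, then on $B'$ the map $h_{S_t}$ depends only on $w_{\hat S_t}$, and on every sub-box it depends on each $w_j$ with $j\in\pi(S_t)$.

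*Proof.* **Step 1: uniform dependence.** Consider in turn each pair of a function among $h_i$, $g_t\circ h$ and a coordinate $w_j$. If the function does not depend on $w_j$ on some sub-box, shrink to that sub-box. We end with a box $B'$ on which each function either does not depend on $w_j$, or depends on it on every sub-box.

Let $N_i$ and $O_t$ be the sets of coordinates on which $h_i$ and $g_t\circ h$ depend. Put $I_t=\bigcup_{i\in S_t}N_i$. Then $O_t\subseteq I_t\cap\hat S_t$. Let
$$P=\{t:O_t\ne I_t\}$$
be the set of tasks in which a coordinate cancels. Each $t\in P$ has $|S_t|\ge2$. Otherwise the univariate function $g_t$ would be constant on an interval, contrary to (G2).

**Step 2: the pivot.** Let $J\subseteq P$ be a nonempty set of tasks that share the same set $I_t=I$. Put $r=|I|\ge1$ and
$$U=\Big\{i\in\bigcup_{t\in J}S_t:\ N_i=I\Big\}.$$
By Lemma A.3, there is an $I$-grid in $B'$ on which $h_{S_t}$ takes $L^r$ distinct values for every $t\in J$. Let $Y_t$ be the set of these values, and let $Y_t=\emptyset$ for $t\notin J$.

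For $t\in J$ we have $O_t\subsetneq I$, so $|g_t(Y_t)|\le L^{r-1}$. Likewise $|A_i|\le L^r$ for $i\in U$, and $|A_i|\le L^{r-1}$ for $i\notin U$. Inequality (3) gives
$$|J|\,L^r\le|U|\,L^r+(T+m)L^{r-1}.$$
Since $L>T+m$, we get $|J|\le|U|$.

Apply Hall's theorem separately for each $I$. Different sets $I$ use disjoint sets of factors. We obtain an injection $\mu:P\to[m]$ with
$$\mu(t)\in S_t,\qquad N_{\mu(t)}=I_t. \tag{4}$$

**Step 3: the permutation.** Define $v^\mu:\mathcal Z\to\mathbb R^m$ by $v^\mu_{\mu(t)}=g_t$ for $t\in P$, and $v_i^\mu(z)=z_i$ for the other $i$. By (G2), its Jacobian is invertible at every rational point. Since $h(B')$ is open, $v^\mu\circ h$ is injective on a sub-box.

Let $M_i$ be the set of coordinates on which $v_i^\mu\circ h$ depends. It equals $O_t$ if $i=\mu(t)$, and $N_i$ otherwise. By (4), $M_i\subseteq N_i$ in both cases.

For $U\subseteq[m]$, freeze the coordinates in $M_U=\bigcup_{i\in U}M_i$. This freezes the components of $v^\mu\circ h$ in $U$. The other components then inject an open subset of $\mathbb R^{m-|M_U|}$ into $\mathbb R^{m-|U|}$, so $|M_U|\ge|U|$. Hall's theorem gives a permutation $\pi$ with $\pi(i)\in M_i$ for all $i$.

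**Step 4: the inclusions.** For $t\in P$, we have $\pi(\mu(t))\in O_t\subseteq\hat S_t$. By (4), the sets $N_i$ can only shrink along the arcs of the pivot. For $t\notin P$ and $i\in R(S_t)$, it follows that
$$\pi(i)\in N_i\subseteq I_t=O_t\subseteq\hat S_t .$$
When $P$ is empty, this gives $\pi(S_t)\subseteq I_t\subseteq\hat S_t$, which is the last claim. ∎

*Proof of part (b).* Fix a rational point in the given box and a pivot $\mu$. If $R\subseteq[m]$ is closed under the arcs, then $v^\mu_R$ is a function of $z_R$. By (G2), its Jacobian is invertible at the chosen point. On a small box $\mathcal Z'$, all these finitely many maps $z_R\mapsto v_R^\mu$ are therefore injective.

Take $\hat f=v^\mu\circ f$. A task $t\in P$ is read from coordinate $\mu(t)$. For $t\notin P$, the coordinates in $R(S_t)$ determine $z_{S_t}$. So $\hat f$ gives a perfect fit with pattern $\mathbf S^\mu$.

If $Dg$ is uniformly close to a constant matrix with the property in (G2), the same maps are injective on the whole convex domain, and one can take $\mathcal Z'=\mathcal Z$. ∎

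## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

**Step 1: the supports.** Every pair $(\mu,\pi)$ given by Lemma A.5 satisfies
$$\Omega(\mathbf S^\mu)\le\Omega(\hat{\mathbf S})\le\Omega(\mathbf S).$$
By Assumption 3.2, $\mu$ is empty. Strict monotonicity then gives $\hat S_t=\pi(S_t)$ for all $t$. Relabel the learned coordinates once, so that $\hat{\mathbf S}=\mathbf S$.

Call the sub-boxes given by Lemma A.5 *good*. Their union is dense in every chart, because a sub-box of a chart is a chart. On a good box and on each of its sub-boxes, $h_{S_t}$ depends on exactly the coordinates in $S_t$. In particular, $h_i$ depends only on $w_{C_i}$ there.

**Step 2: from good boxes to whole charts.** A continuous function can vary on a nowhere dense set, so this step needs a second count. Fix a chart and a task $t$, and put $S=S_t$ and $k=|S|$. Suppose that $w,w'\in B$ agree on $S$ but $h_S(w)\ne h_S(w')$.

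If $k=1$, then $g_t\circ h$ is constant on the segment from $w$ to $w'$, while $h_S$ sweeps an interval. This contradicts (G2).

Let $k\ge2$. Every $i\in S$ has $C_i\subsetneq S$. Otherwise the pivot $t\mapsto i$ would shrink $S_t$ and leave the other supports unchanged, contrary to Assumption 3.2.

The pairs $(w,w')$ that agree on $S$ form a box, and both of its projections to $B$ are open maps. After a small perturbation, we may thus assume that $w$ and $w'$ lie in good boxes. Take two small $S$-grids, near $w$ and near $w'$, with the same values in the coordinates of $S$. By Lemma A.3, we can choose them so that $h_S$ is injective on each. By continuity, their images under $h_S$ are disjoint.

Let $Y_t$ be the union of the two images, and let the other $Y_s$ be empty. Then $|Y_t|=2L^k$. The task has the same outputs on both grids, so $|g_t(Y_t)|\le L^k$. Also $|A_i|\le2L^{|C_i|}\le2L^{k-1}$ for $i\in S$. Inequality (3) gives
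$$2L^k\le L^k+2kL^{k-1},$$
which is false since $L>2m$. So $h_S$ depends only on $w_S$ throughout the chart.

**Step 3: inversion.** Take a segment in $h(B)$ parallel to an axis $j\notin S$. If $v_S$ is not constant on it, then its image under $v_S$ contains an arc $\Gamma$. By Step 2, $h_S$ is constant on $\Gamma\times B_{S^c}$. Hence $h_{S^c}$ injects this cell of dimension $m-k+1$ into $\mathbb R^{m-k}$, which is impossible.

So, within $\mathcal Z_{\rm reg}$, the map $v_S$ is locally constant along lines in direction $j$. Under Assumption 2.2(i), it is constant along these lines. Under (ii), some $m\times m$ minor of $Dg$ is a nonzero analytic function, which has isolated zeros on a dense set of these lines. By continuity, $v_S$ is constant along those lines, and then along all of them.

Thus $v_{S_t}$ depends only on $z_{S_t}$ for every $t$, and $v_i$ depends only on $z_{C_i}$. This proves (a).

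**Step 4: monotonicity.** Under Assumption 3.3, we have $v_i=v_i(z_i)$. In case (i), $v$ is locally injective, so each $v_i$ is strictly monotone. In case (ii), $v_i(a)=v_i(a')$ implies that every task takes the same values at $z_i=a$ and $z_i=a'$. Then (G3) gives $a=a'$. This proves (b).

**Step 5: necessity.** By (G2), a disentangled perfect fit on any box has $\hat S_t\supseteq\pi(S_t)$, so its penalty is at least $\Omega(\mathbf S)$. It therefore suffices to find an entangled perfect fit with penalty at most $\Omega(\mathbf S)$.

If Assumption 3.2 fails for $\mu$, use $v^\mu$ as in Theorem 2.5(b). It is entangled because $g_t$ depends on at least two factors for $t\in P$. If Assumption 3.3 fails, take $j\in C_i\setminus\{i\}$ and replace $z_i$ with $z_i+z_j$. This fits with the pattern $\mathbf S$. ∎

### B.2 Proofs of Corollary 3.5 and Proposition 3.6

*Proof of Corollary 3.5.* Let $\mu$ be a nonempty pivot and $t\in P$. Let $U$ be the set of factors from which $\mu(t)$ is reachable. Any $s\in P$ whose support meets $U$ has $\mu(s)\in U$, so there are at most $|U|$ such tasks. Hence some $s\notin P$ has a support that meets $U$. For this task $S^\mu_s\supseteq S_s\cup S_t$, and incomparability gives
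$$|S_s^\mu|>\max(|S_s|,|S_t|). \tag{5}$$
This settles $\Omega_{\rm task}$.

Let $r$ be the largest new size of a support that the pivot enlarges. By (5), every support that changes had size at most $r-1$. So $\Omega_{\exp}$ increases by at least $(T+1)^r-T(T+1)^{r-1}>0$.

For the example, take the $m$ cyclic intervals of length $k$ and one further $k$-set. The intervals satisfy Assumption 3.3. Their incidence graph with the factors is regular and connected, so every nonempty proper subset $U$ meets more than $|U|$ of them. The set $U=[m]$ meets all $m+1$ supports. ∎

*Proof of Proposition 3.6.* (a) Put $q=1-p(1-p)$. Incomparability and separation fail with probabilities at most $T^2q^m$ and $m^2q^T$. For the remaining condition, it suffices to take $T=m+1$. It then fails with probability at most
$$\sum_{u=1}^m\binom mu\binom{m+1}{u}(1-p)^{u(m+1-u)}\le2\sum_{r\ge1}\big((m+1)^2(1-p)^{m/2}\big)^r\longrightarrow0 .$$

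(b) With high probability, $\Omega_0(\mathbf S)=(p\tau+o(1))m^2$. By (a), there is a pivot with $|P|=m$. Its cost is at most $m+(T-m)m=(\tau-1+o(1))m^2$, which is smaller if $\tau<1/(1-p)$.

Now let $\tau>1/(1-p)$. Fix $\ell$ such that $\sigma=1-(1-p)^\ell$ satisfies $(\tau-1)\sigma>p\tau$. By Hoeffding's inequality and a union bound, the following hold uniformly, up to $o(m)$:

- every difference $S_t\setminus S_s$ with $s\neq t$ has size $p(1-p)m$;
- every union of the supports of $\ell$ tasks has size $\sigma m$;
- every factor lies in $p\tau m$ supports.

A pivot with $1\le|P|\le\rho m$ saves at most $\rho m^2$ on the tasks in $P$. Fix $t\in P$. At least $(p\tau-\rho-o(1))m$ tasks outside $P$ use $\mu(t)$, and each of them gains at least $(p(1-p)-o(1))m$ coordinates. For a small constant $\rho>0$, the total cost increases.

For larger pivots, we use one more event: every $U$ with $|U|>\rho m$ meets all but $\sqrt m$ supports in at least $\ell$ points. It fails with probability at most $2^{m+T}e^{-c'm^{3/2}}$ for a constant $c'>0$. Taking $U=\mu(P)$, at least $T-m-\sqrt m$ pivoted supports contain the supports of $\ell$ tasks. The cost is then at least $((\tau-1)\sigma-o(1))m^2>\Omega_0(\mathbf S)$. ∎

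### B.3 Proof of Theorem 3.7

We first show that the linearized fitting equations on a finite grid have only coordinatewise solutions. Assumptions 3.3 and 3.4 hold throughout. They imply that $|S_t|\ge2$ for all $t$. By Hall's theorem, they also imply that the factors can be matched to tasks after any one task is removed.

Let $Q=Q_1\times\dots\times Q_m$ be a finite index set with $|Q_i|\ge L$. Suppose we are given a vector $a_t(\beta)\in\mathbb R^m$, supported on $S_t$, for each $t$ and each $\beta\in Q_{S_t}$. A *flex* is a map $\xi:Q\to\mathbb R^m$ for which there are functions $\delta_t$ with
$$a_t(\alpha_{S_t})\cdot\xi(\alpha)=\delta_t(\alpha_{S_t})\qquad\text{for all }t\text{ and }\alpha\in Q. \tag{6}$$
If each $\xi_i$ depends only on $\alpha_i$, then $\xi$ is always a flex. We call such flexes *trivial*.

**Lemma B.1.** For $a$ outside the zero set of a nonzero polynomial, every flex is trivial.

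*Proof.* Take $a$ whose free entries are algebraically independent over $\mathbb Q$. It suffices to treat this case, because a nonzero minor of maximal size of the linear system (6) then provides the polynomial.

Fix $t$, a factor $i\in S_t$, and $\sigma,\sigma'\in Q_{S_t^c}$. For a flex $\xi$, put
$$\Delta(\beta)=\xi_i(\beta,\sigma)-\xi_i(\beta,\sigma'),\qquad\beta\in Q_{S_t}.$$
At each $\alpha$, the vectors $a_s(\alpha_{S_s})$ with $s\ne t$ span $\mathbb R^m$. Fix coefficients with $a_t(\alpha_{S_t})=\sum_{s\ne t}\lambda_s(\alpha)a_s(\alpha_{S_s})$.

Let $\chi:Q_{S_t}\to\mathbb R$ be arbitrary. Move each $a_t(\beta)$ with velocity $\chi(\beta)e_i$, and keep the other vectors fixed. The system (6) has constant rank near $a$, so $(\xi,\delta)$ extends to a smooth curve of solutions. Differentiating gives $a_s\cdot\dot\xi=\dot\delta_s$ for $s\neq t$, and $\chi\,\xi_i+a_t\cdot\dot\xi=\dot\delta_t$. Hence
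$$\chi(\beta)\,\xi_i(\beta,\sigma)=\dot\delta_t(\beta)-\sum_{s\ne t}\lambda_s(\beta,\sigma)\,\dot\delta_s\big((\beta,\sigma)_{S_s}\big).$$

Subtracting the same identity for $\sigma'$ removes $\dot\delta_t$. Since $S_s\not\supseteq S_t$, at most $2T|Q_{S_t}|/L<|Q_{S_t}|$ values of the functions $\dot\delta_s$ remain as $\beta$ varies. Their coefficients do not depend on $\chi$. So all products $\chi\Delta$ lie in one proper subspace of $\mathbb R^{Q_{S_t}}$, and $\Delta$ must vanish somewhere.

A real vector space is not a finite union of proper subspaces. There is therefore a single $\beta$ with $\Delta(\beta)=0$ for every flex. This says that adding one equation to (6) does not raise its rank over the field $\mathbb Q(a)$. Relabelling the sets $Q_l$ with $l\in S_t$ permutes the independent entries of $a$, and it can move $\beta$ to any other index. So $\Delta(\beta)=0$ for all $\beta$.

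Thus $\xi_i$ depends only on $\alpha_{S_t}$ whenever $i\in S_t$. By Assumption 3.3, it depends only on $\alpha_i$. ∎

A uniform bound requires such grids through every point, including non-generic ones. A *core* is a choice of $L$ distinct values in each interval $\mathcal Z_i$. It *avoids* $z$ if, for every $i$, its values in $\mathcal Z_i$ differ from $z_i$. Adding $z_i$ as the value with index $0$ gives a grid indexed by $\{0,\dots,L\}^m$. Let $a_t(\beta)$ be the gradient of $g_t$ at the point with index $\beta$. We call the grid *rigid* if all its flexes are trivial.

**Lemma B.2.** Fix $2m+1$ cores that are pairwise disjoint in every coordinate. For generic predictors satisfying Assumption 2.2(i), every $z\in\mathcal Z$ forms a rigid grid with one of these cores.

*Proof.* For a core that avoids $z$, consider two conditions.

1. For every $H\subseteq[m]$ that contains no support, the subgrid $Q^H$, in which index $0$ is allowed only in the coordinates of $H$, has only trivial flexes.
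2. For every $t$, let $\alpha^t$ equal $0$ on $S_t$ and $1$ elsewhere. The vectors $a_s(\alpha^t_{S_s})$ with $s\ne t$ span $\mathbb R^m$.

Both involve only vectors $a_s(\beta)$ with $\beta\ne0$. For the second condition, this follows from incomparability. By Lemma B.1 and the matching property, both hold outside the zero set of a nonzero polynomial in those vectors.

At least $m+1$ cores avoid any given $z$. For different cores, the vectors in question are gradients at different points. Failure for $m+1$ cores thus has codimension at least $m+1$, while $z$ has $m$ parameters. Apply Lemma A.1 to each choice of $m+1$ cores. Generically, every $z$ then has a core that satisfies both conditions.

Let $\xi$ be a flex of the resulting grid. It is trivial on $Q^\emptyset$ and on each $Q^{\{i\}}$, and these restrictions determine one trivial flex of the whole grid. Subtract it. By condition 1, $\xi$ now vanishes on every admissible $Q^H$.

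Any $\beta\ne0$ in $\{0,\dots,L\}^{S_s}$, extended by ones, lies in such a subgrid, because a proper subset of $S_s$ contains no support. So $\delta_s(\beta)=0$ for all $\beta\neq 0$. Condition 2 gives $\xi(\alpha^t)=0$, and hence $\delta_t(0)=0$. All the $\delta_t$ therefore vanish. Since $Dg$ has rank $m$ everywhere, $\xi=0$. ∎

**Lemma B.3 (Local stability).** Let $K_1,K_2\subset\mathcal Z$ be compact boxes, with $K_1\subset\operatorname{int}K_2$ and $K_1$ containing the cores. Put $\mathcal X_2=f^{-1}(K_2)$. There are $\rho,\kappa_0>0$ with the following property.

Consider a model on $\mathcal X_2$ with pattern $\mathbf S$, prediction error at most $\varepsilon$, and $\|\hat f-f\|\le\rho$. If $x,x'\in\mathcal X_2$ have $\hat f(x),\hat f(x')\in K_1$ and $\hat f_i(x)=\hat f_i(x')$, then $|f_i(x)-f_i(x')|\le\kappa_0\varepsilon$.

*Proof.* Fix $u\in\mathcal U$. For $w\in K_1$ and small $\rho$, the map $z\mapsto w+z-\hat f(\gamma(z,u))$ sends the closed $\rho$-ball around $w$ into itself. Brouwer's theorem gives a point $x(w)\in\mathcal X_2$ with $\hat f(x(w))=w$. Fix such a point for each $w$.

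Consider arrays $y=(y^\alpha)$ of points of $\mathcal Z$, indexed by $\alpha\in\{0,\dots,L\}^m$. Let $F(y)$ list the differences $g_t(y^\alpha)-g_t(y^{\alpha'})$ over all $t,\alpha,\alpha'$ with $\alpha_{S_t}=\alpha'_{S_t}$. Let $V$ be the linear space of arrays in which $y_i^\alpha$ depends only on $\alpha_i$. Then $F$ vanishes on $V$.

Take $z\in K_1$ and a rigid grid $G\in V$ through it, from Lemma B.2. Rigidity says that $\ker DF(G)=V$. For $y$ near $G$, write $y=\bar y+\xi$ with $\bar y\in V$ and $\xi\perp V$. Then $F(y)=\int_0^1DF(\bar y+s\xi)\,\xi\,ds$. Since $DF$ is continuous and $DF(G)$ is injective on $V^\perp$, there is a constant $\kappa_z$ with
$$\operatorname{dist}(y,V)\le\kappa_z\|F(y)\|_\infty\qquad\text{for all }y\text{ near }G. \tag{7}$$

Let $x\in\mathcal X_2$ be such that $w=\hat f(x)\in K_1$ is near $z$. Form the grid $(w^\alpha)$ through $w$ with the same core. Put $y^0=f(x)$, and $y^\alpha=f(x(w^\alpha))$ for $\alpha\ne0$. Then $y$ is near $G$ if $\rho$ is small. The model gives the same prediction for task $t$ at indices that agree on $S_t$, so $\|F(y)\|_\infty\le2\varepsilon$.

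Take $\alpha$ with $\alpha_i=0$ and all other entries equal to $1$. By (7), $|f_i(x)-y_i^\alpha|\le4\kappa_z\varepsilon$. The number $y_i^\alpha$ depends on $x$ only through $\hat f_i(x)$. This proves the claim, with constant $8\kappa_z$, when $\hat f(x)$ and $\hat f(x')$ both lie in a fixed neighbourhood of $z$.

Finitely many such neighbourhoods cover $K_1$, and we choose $\rho$ small enough for all of them. In general, divide the segment from $\hat f(x)$ to $\hat f(x')$ into a bounded number of pieces shorter than a Lebesgue number of the cover. The $i$-th coordinate is constant on this segment. Use the points $x(w)$ at the subdivision points and add the bounds. ∎

*Proof of Theorem 3.7.* Suppose that, for each integer $\nu\geq1$, some model violates the statement with $\kappa=\nu$. Constant functions $\psi_i$ achieve error at most $\operatorname{diam}K$, so the prediction errors $\varepsilon_\nu$ tend to zero.

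Translate the learned coordinates so that all the encoders vanish at one fixed input. By the Arzelà–Ascoli theorem, along a subsequence the pattern is constant and the encoders and predictors converge uniformly on compact sets. The limit is a perfect fit with $\Omega(\hat{\mathbf S})\le\Omega(\mathbf S)$. By Theorem 3.1, after relabelling, $\hat{\mathbf S}=\mathbf S$ and the limiting encoder is $(v_i\circ f_i)_i$. Each $v_i$ is a homeomorphism from $\mathcal Z_i$ onto an open interval.

Choose $K_1,K_2$ as in Lemma B.3, with $K\subset\operatorname{int}K_1$. The set $\mathcal X_2=\gamma(K_2\times\mathcal U)$ is compact. On this set, for large $\nu$, we can compose the $i$-th learned coordinate with $v_i^{-1}$ and absorb $v_i$ into the predictors. This preserves the pattern and the predictions, and the new encoders converge to $f$ uniformly on $\mathcal X_2$.

For large $\nu$, they map $f^{-1}(K)$ into $K_1$, and Lemma B.3 applies. For each value taken by the $i$-th learned coordinate on $f^{-1}(K)$, pick one input in $f^{-1}(K)$ with that value, and let $\psi_i$ return its $i$-th factor. The resulting error is at most $\kappa_0\varepsilon_\nu$, and the supports are correct. This is a contradiction once $\nu\ge\kappa_0$. ∎
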